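# Identification beyond the sample in heterogeneous panel vector autoregressions using external instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far beyond the end of a short panel an external instrument identifies impulse responses when every unit follows its own vector autoregression. With $m\ge2$ variables, $p$ lags, $T$ periods and an instrument that takes $K$ paths, no nonnegatively weighted average of the unit responses is identified past the horizon
$$T-1+2\left\lfloor\frac{K-2}{2mp}\right\rfloor(T-mp)_+,$$
and shift-share designs reach this horizon exactly. Beyond the sample, the weights must contain an even power of the determinant of the unit's controllability matrix, which rules out the $\mu$-LATE. A continuous exposure identifies the $\mu$-LATE at every horizon if and only if $T>mp$, but beyond the sample its minimax rate is $\log\log N/\log N$. The determinant-weighted averages can be estimated at the rate $N^{-1/2}$ by one instrumental variable regression, for which I construct Anderson-Rubin sets.

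## 1 Introduction

Panel vector autoregressions (PVARs) deliver responses at horizons that the data do not cover. A local projection on $T$ periods stops at horizon $T-1$, whereas a PVAR can be iterated indefinitely. Pala (2025) shows that the impact response of a PVAR identified with an external instrument is the $\mu$-LATE, an average of heterogeneous unit effects weighted by the first stage. The later responses in that paper propagate the impact vector through an autoregressive matrix common to all units. Yet firms or regions that differ in the size of their response are likely to differ in its persistence, and pooled autoregressive estimates are then inconsistent (Pesaran and Smith, 1995).

This raises the question of whether a PVAR can still extrapolate once each unit has its own dynamics. Every unit's response obeys a recursion, but the average response need not. I determine exactly how far the instrument can carry an average of unit responses beyond the sample.

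First, I consider instruments that take $K$ paths. Let $\Delta$ be the determinant of the controllability matrix of a unit and $\pi$ its first stage. Every nonnegative weight that identifies an average beyond the sample is a multiple of $\pi\Delta^n$ for an even $n\geq2$. Each factor $\Delta$ buys $T-mp$ additional horizons and costs $mp$ additional paths of the instrument. This gives the formula in the abstract. For instance, in a bivariate model with one lag and eight periods, five exposure levels identify no average beyond horizon 7, and six levels reach horizon 19.

Second, a continuous exposure identifies the $\mu$-LATE at all horizons when $T>mp$. When $T\le mp$, no design identifies any weighted average beyond the sample.

Third, the same horizon governs estimation with a continuous exposure. The minimax rate for the average with weight $\pi\Delta^n$ is $N^{-1/2}$ up to horizon $T-1+n(T-mp)$. One period later it is $(\log\log N/\log N)^{n+1}$.

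These results use linearity, exclusion, independence and monotonicity. The path that a unit would follow without the instrument is unrestricted, so the bounds describe what the instrument alone identifies.

The paper relates to three literatures. In short dynamic panels with random coefficients, Chamberlain (2022) and Lee (2026) show that mean coefficients are not point identified under sequential exogeneity, and Lee derives bounds. Under other assumptions, Mavroeidis et al. (2015), Pesaran and Yang (2024) and Tang and Yu (2026) identify moments or the distribution of a scalar autoregressive coefficient. In random coefficient regression, variation in an independent regressor identifies moments of the slopes (Beran and Hall, 1992; Masten, 2018; Hermann and Holzmann, 2023; Botosaru and Powell, 2026). In system identification, finitely many responses determine a linear system (Ho and Kalman, 1966), and Bakshi et al. (2023) extend this to finite mixtures of systems. The positive result for a continuous exposure combines these ideas. To my knowledge, the exact horizon, the necessary form of the weights and the minimax rates are new.

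Sections 2 and 3 set out the framework and the assumptions. Section 4 studies identification and Section 5 estimation and inference. Section 6 works through an example, and Section 7 closes the paper. All proofs are in the supplement.

*Notation.* The vector $e_j$ is the $j$-th coordinate vector, $y_+=\max(y,0)$, and $\mathrm i$ is the imaginary unit. I write $u_N\asymp v_N$ when $u_N/v_N$ is bounded away from zero and infinity for large $N$.

## 2 Causal framework

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$, with $T$ fixed. The vector $x_{it}=(W_{it},Y_{1,it},\dots,Y_{J,it})'$ contains a policy variable and $J\ge1$ outcomes, and has dimension $m=J+1$. Given a scalar instrument $Z_{it}$, the model is
$$
x_{it}=\sum_{l=1}^p\Phi_{l,i}\,x_{i,t-l}+\pi_i\,b_i\,Z_{it}+\varepsilon_{it}.\tag{1}
$$
Here $\pi_i$ is the first stage, and $b_i=(1,\theta_{1,i},\dots,\theta_{J,i})'$ collects the impact effects of a unit change in the policy. The term $\varepsilon_{it}$ contains unit effects, period effects and every other shock. I call $\vartheta=(\Phi_1,\dots,\Phi_p,b,\pi)$ the *type* of a unit and drop the index $i$ from functions of the type.

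Let $d=mp$, let $F$ be the $d\times d$ companion matrix, and let $G=(I_m,0,\dots,0)'$. Put $\gamma=\pi b$. The responses to the policy and to the instrument are
$$
\mathrm{IRF}_h=G'F^hGb,\qquad r_h=\pi\,\mathrm{IRF}_h=G'F^hG\gamma .
$$
The response of the state is $R_h=F^hG\gamma=(r_h',\dots,r_{h-p+1}')'$, with $r_h=0$ for $h<0$. The controllability matrix and its determinant are
$$
Q=(R_0,\dots,R_{d-1}),\qquad \Delta=\det Q .
$$
Thus $\Delta\neq0$ exactly when the instrument can move the state in every direction.

Stack the observations in $x_i=(x_{i1}',\dots,x_{iT}')'$ and the responses within the sample in $r=(r_0',\dots,r_{T-1}')'$. Solving (1) gives
$$
x_i=a_i+M(Z_i)\,r(\vartheta_i),\tag{2}
$$
where $a_i$ is the path without the instrument and $Z_i=(Z_{i1},\dots,Z_{iT})$. Block $t$ of $M(z)r$ is $\sum_{h=0}^{t-1}z_{t-h}r_h$. The matrix $M(z)$ is linear in $z$ and is invertible when $z_1\ne0$.

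Let $\Theta$ be the set of types with $\pi\ge0$ and all eigenvalues of $F$ inside the unit circle.

**Definition 1 (Average responses).** A *weight* is a Borel function $w:\Theta\to[0,\infty)$ that is bounded on bounded sets and positive on a set of positive Lebesgue measure. When $\mathbb E[w]>0$, the average response of variable $j\in\{1,\dots,m\}$ at horizon $h$ is
$$
\tau_{j,h}(w)=\frac{\mathbb E[w\;e_j'\mathrm{IRF}_h]}{\mathbb E[w]} .
$$
The *dynamic $\mu$-LATE* is $\tau_{j,h}(\pi)$.

At $h=0$ the dynamic $\mu$-LATE is the estimand of Pala (2025). The condition on Lebesgue measure excludes vacuous choices, such as averaging only over units whose response is zero.

## 3 Assumptions

**Assumption 1 (Linearity and exclusion).** For every path of the instrument, the potential path of unit $i$ solves (1) with the same type, the same initial conditions and the same $\varepsilon_{i1},\dots,\varepsilon_{iT}$.

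The instrument affects the outcomes only through the policy, and the coefficients of a unit are constant over the sample. They may differ arbitrarily across units.

**Assumption 2 (Independence).** The units are independent and identically distributed. The path $Z_i$ is independent of the vector formed by the type, the initial conditions and $\varepsilon_{i1},\dots,\varepsilon_{iT}$.

The analysis is conditional on aggregate shocks, which enter the distribution of $\varepsilon_{it}$. The errors may be serially correlated, nonstationary and dependent on the type. Independence concerns the whole path of the instrument, so it excludes instruments that are predictive of later errors.

**Assumption 3 (Monotonicity and stability).** The type lies in a bounded subset of $\Theta$ with probability one.

The bound need not be known. Monotonicity is the requirement $\pi_i\ge0$.

A *design* is a distribution of $Z_i$, and $K\in\{2,3,\dots,\infty\}$ is the number of paths in its support. A design is *shift-share* if $Z_{it}=s_ig_t$ for a known sequence $g$ with $g_1\neq0$. In that case $K$ is the number of exposure levels. An example is a transfer of randomly assigned size $s_i$, paid on a common schedule from period 1. Assumption 2 makes the exposures exogenous, as in Goldsmith-Pinkham et al. (2020).

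A *population* is a joint distribution of $(\vartheta,a)$ satisfying Assumption 3. Every such distribution can be generated by (1) with zero initial conditions. Two populations are *equivalent* if they give the same distribution of $(Z_i,x_i)$. A parameter is *identified* if it takes the same value in any two equivalent populations in which it is defined.

## 4 Identification

The first step is to describe which means are identified. Let $\mathcal P_D$ be the space of functions on $\Theta$ that are polynomials of degree at most $D$ in the entries of $r$.

**Lemma 1 (Identified means).** *Suppose Assumptions 1 to 3 hold, and let $f:\Theta\to\mathbb R$ be Borel and bounded on bounded sets.*

*(a) In a shift-share design with $K>D$, the mean $\mathbb E[f]$ is identified for every $f\in\mathcal P_D$.*

*(b) In any design with $K<\infty$, if $\mathbb E[f]$ is identified, then $f\in\mathcal P_{K-1}$.*

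Part (a) is the familiar moment result for random coefficients (Hermann and Holzmann, 2023, Proposition 2). Part (b) says that the autoregressive structure helps only by creating polynomial identities between later responses and those within the sample. The next lemma studies these identities. For $T>d$ and an integer $n\ge0$, let
$$
H_n=T-1+n(T-d).
$$

**Lemma 2 (Extrapolation).** *Let $T>d$ and $f=\Delta^n\,e_j'r_h$.*

*(a) If $h\le H_n$, then $f$ is a homogeneous polynomial of degree $nd+1$ in $r$.*

*(b) For every $h$ and every bounded $\Theta_0\subset\Theta$ there is a constant $C$ with the following property. For each $D\ge1$, some polynomial $P$ of degree at most $D$, whose absolute coefficients sum to at most $C^D$, satisfies $\sup_{\Theta_0}|f-P(r)|\le CD^{-(n+1)}$.*

*(c) If $h>H_n$, there are a compact $\Theta_0\subset\Theta$ and $c>0$ such that $\sup_{\Theta_0}|f-P|\ge cD^{-(n+1)}$ for all $D\ge1$ and all $P\in\mathcal P_D$.*

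Part (a) suggests the weights $\pi\Delta^n$ with $n$ even. The main result shows that no other weight and no other design reaches further.

**Theorem 1.** *Suppose Assumptions 1 to 3 hold and $K<\infty$. Let*
$$
n_K=2\left\lfloor\frac{K-2}{2d}\right\rfloor,\qquad H^*=T-1+n_K\,(T-d)_+ .
$$

*(a) Take any design with $K$ paths, any $j$ and any $h\ge T$. If $\tau_{j,h}(w)$ is identified, then $T>d$, and $w$ is a polynomial in $(\Phi_1,\dots,\Phi_p,\gamma)$ that is divisible by $\pi\Delta^n$ for an even integer $n$ with*
$$
\frac{h-T+1}{T-d}\le n\le n_K .
$$
*In particular, no average response is identified at any $h>H^*$, and the dynamic $\mu$-LATE is not identified at any $h\geq T$.*

*(b) In a shift-share design, the dynamic $\mu$-LATE is identified for $h\le T-1$. If $T>d$ and $n\le n_K$ is even, then $\tau_{j,h}(\pi\Delta^n)$ is identified for all $j$ and all $h\le H_n$. The horizon $H^*$ is therefore attained.*

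Part (a) allows a different weight for each variable and horizon. Part (b) uses one weight for all of them, so cumulated responses are averages of unit cumulated responses. Among designs with $K$ paths, none extrapolates further than one that rescales a single shift.

The formula has a simple reading. A unit with $\Delta=0$ has a mode of adjustment that the instrument does not excite. Give that mode a small loading $\eta$ and a root $\lambda$. The response at horizon $h$ then changes by a term like $\eta\lambda^h$. The data reveal means of products of terms like $\eta\lambda^t$ with $t\le T-1$, and a product of $n+1$ such terms has degree at most $(n+1)(T-1)$ in $\lambda$. To use these products, the weight must vanish like $\eta^n$. It can do so only through $\Delta^n$, which has degree $n(d-1)$ in $\lambda$. The degrees that remain for the response number $H_n$. Finally, $\Delta$ changes sign, so nonnegative weights require an even $n$.

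Determinant weights also arise in static random coefficient panels, where the relevant matrix consists of observed regressors (Graham and Powell, 2012). Here the matrix is unobserved and consists of the causal responses themselves.

The next result covers infinitely many exposure levels.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold.*

*(a) If $T>d$, a shift-share design with $K=\infty$ identifies the joint distribution of $(r_h)_{h\ge0}$. It therefore identifies the dynamic $\mu$-LATE at every horizon, and the distribution of the whole response among units with $\pi>0$.*

*(b) If $T\le d$, no design identifies any average response at any $h\ge T$.*

If the autoregressive matrices were common to all units, $\mathbb E[r_h]$ would itself be the response of a single type. Two exposure levels and $d+1$ periods would then identify the dynamic $\mu$-LATE at every horizon. Heterogeneous dynamics require no more periods than this, but they require infinitely many exposure levels.

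## 5 Estimation and inference

Consider a shift-share design with $T>d$. Fix an even $n\geq 0$ and write $\tau=\tau_{j,h}(\pi\Delta^n)$. For $h\le H_n$, put $D=nd+1$. Estimation has three steps.

First, undo the shift by computing
$$
\check x_i=M(g)^{-1}x_i=\check a_i+s_i\,r(\vartheta_i),\qquad \check a_i=M(g)^{-1}a_i .\tag{3}
$$

Second, let $P_{j,h}$ be a homogeneous polynomial with $P_{j,h}(r)=\Delta^ne_j'r_h$, as given by Lemma 2(a). In particular $P_{1,0}(r)=\pi\Delta^n$. Evaluate these polynomials on the data:
$$
U_i=P_{j,h}(\check x_i),\qquad V_i=P_{1,0}(\check x_i).
$$

Third, regress $U_i$ on $V_i$ by two-stage least squares, with instrument $s_i^D$ and controls $S_i=(1,s_i,\dots,s_i^{D-1})'$. The controls absorb the conditional mean of every term that involves the untreated path. With $n=0$, this is an instrumented local projection on the transformed data. No unit means are removed, so no correction for dynamic panel bias is needed.

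The first stage is proportional to $\mathbb E[\pi\Delta^n]$, which can be small even when $\mathbb E[\pi]$ is large. I therefore use the test of Anderson and Rubin (1949). Let $\hat s_i$ and $\hat u_i(\tau_0)$ be the least squares residuals of $s_i^D$ and $U_i-\tau_0V_i$ on $S_i$. Let $\tilde s_i$ and $\tilde u_i$ be their population versions at $\tau_0=\tau$. Define
$$
\mathrm{AR}(\tau_0)=\frac{\bigl(\sum_i\hat s_i\hat u_i(\tau_0)\bigr)^2}{\sum_i\hat s_i^2\,\hat u_i(\tau_0)^2},\qquad
\mathrm{CS}=\{\tau_0:\mathrm{AR}(\tau_0)\le\chi^2_{1,1-\alpha}\}.
$$

**Proposition 1.** *Suppose Assumptions 1 to 3 hold and $h\le H_n$. Let $s_i$ have a fixed bounded distribution with at least $D+1$ support points. Consider a sequence of populations with types in a fixed bounded set, $\mathbb E[\pi\Delta^n]>0$, $\mathbb E\|a\|^{4D}$ bounded, and $\mathbb E[\tilde s_i^2\tilde u_i^2]$ bounded away from zero. Then $\Pr(\tau\in\mathrm{CS})\to1-\alpha$ as $N\to\infty$, even if $\mathbb E[\pi\Delta^n]\to0$. In a fixed population, the two-stage least squares estimator equals $\tau+O_p(N^{-1/2})$.*

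With a continuous exposure, $\tau$ is also identified for $h>H_n$, but its estimation changes abruptly. Let $s_i$ be uniform on $[0,1]$. Let $\mathcal M_B$ be the class of populations with
$$
\|\vartheta\|\le B\ \text{almost surely},\qquad \mathbb E[\pi\Delta^n]\ge1/B,\qquad \mathbb E\,e^{\|a\|/B}\le2 .
$$

**Theorem 3.** *Suppose Assumptions 1 to 3 hold, $T>d$, $n$ is even and $h\ge1$. For every sufficiently large $B$,*
$$
\inf_{\hat\tau}\ \sup_{\mathcal M_B}\ \mathbb E\,|\hat\tau-\tau|\asymp
\begin{cases}
N^{-1/2}, & h\le H_n,\\[4pt]
\left(\dfrac{\log\log N}{\log N}\right)^{n+1}, & h>H_n,
\end{cases}
$$
*where the infimum is over all estimators based on $N$ units.*

The case $n=0$ is the dynamic $\mu$-LATE. Its rate is parametric at horizon $T-1$ and logarithmic at horizon $T$. The lower bounds hold even when the untreated path is known to be standard normal and independent of the type. The proof uses the polynomial approximation and moment matching method of Lepski et al. (1999) and Cai and Low (2011). The part specific to this model is the exact order of approximation in Lemma 2.

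## 6 A bivariate example

Take one policy, one outcome and one lag, so that $d=2$ and $b=(1,\theta)'$. Then
$$
\Delta=\pi^2\,\bigl(e_2'\mathrm{IRF}_1-\theta\,e_1'\mathrm{IRF}_1\bigr).
$$
The determinant measures the part of the outcome's response after one period that the persistence of the policy does not explain. Units whose outcome simply tracks the policy receive zero weight in every identified average beyond the sample when $K$ is finite. Table 1 reports the last identified horizon.

| | $K=2,\dots,5$ | $K=6$ | $K=10$ | $K=20$ | $K=\infty$ |
|---|---|---|---|---|---|
| $T=2$ | 1 | 1 | 1 | 1 | 1 |
| $T=3$ | 2 | 4 | 6 | 10 | $\infty$ |
| $T=8$ | 7 | 19 | 31 | 55 | $\infty$ |

*Table 1. Last horizon at which a shift-share design identifies some average response, with $m=2$ and $p=1$.*

For $T=3$, write $[t,u]=\det(r_t,r_u)$. Then $[0,1]=\Delta$, $[0,2]=\Delta\operatorname{tr}\Phi$ and $[1,2]=\Delta\det\Phi$. The polynomials used with six exposure levels are
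$$
\begin{aligned}
\Delta^2r_3&=[0,1]\,\bigl([0,2]\,r_2-[1,2]\,r_1\bigr),\\
\Delta^2r_4&=\bigl([0,2]^2-[0,1][1,2]\bigr)\,r_2-[0,2][1,2]\,r_1 .
\end{aligned}
$$

To see the failure of identification directly, keep $T=3$ and let $g=(1,0,0)$ and $s_i\in\{0,1\}$. Set $\pi=1$ and $\Phi=\operatorname{diag}(0,\rho)$. Let types 1 to 4 have $(\theta,\rho)$ equal to $(1,0)$, $(3,0.6)$, $(3,0.3)$ and $(1,0.9)$. Their responses within the sample satisfy $r^{(1)}+r^{(2)}=r^{(3)}+r^{(4)}$. Put $\bar a=r^{(1)}-r^{(4)}$ and consider two populations:

- The first has equal shares of type 1 with $a=0$ and type 2 with $a=\bar a$.
- The second has equal shares of type 3 with $a=0$ and type 4 with $a=\bar a$.

In both, unexposed units are evenly divided between the paths $0$ and $\bar a$, and exposed units between $r^{(1)}$ and $r^{(3)}$. The populations are therefore equivalent. The dynamic $\mu$-LATE of the outcome is $2$, $0.9$ and $0.54$ at horizons 0 to 2 in both. At horizon 3 it is $0.324$ in the first and $0.405$ in the second. Summed over all horizons, it is $4.25$ in the first and about $7.14$ in the second.

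## 7 Conclusions

This paper determined how far an external instrument allows a PVAR to extrapolate when units have their own dynamics. With finitely many instrument paths the reach is finite, shift-share designs maximize it, and the weights must contain an even power of the controllability determinant. A continuous exposure restores the $\mu$-LATE at all horizons, but only at a logarithmic rate beyond the sample.

Three limits apply. The determinant weights depend on the responses, so the resulting average can be far from the $\mu$-LATE. Beyond the sample, the estimator uses moments of order five or more, and I have not studied its finite-sample precision. Finally, restrictions on the errors, such as the absence of serial correlation, may identify more than the instrument does alone.

# Supplementary material

This supplement proves Lemma 1, then three auxiliary lemmas, and then the remaining results in their order of appearance. I write $\Phi=(\Phi_1,\dots,\Phi_p)$. Types with $\pi>0$ form an open set in the coordinates $(\Phi,\gamma)$, in which $\pi=\gamma_1$. A polynomial identity on this set holds for all $(\Phi,\gamma)$. The letters $c$ and $C$ without subscripts denote positive constants that do not depend on $N$ or $D$.

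## S1 Proofs

**Proof of Lemma 1.** (a) The conditional characteristic function of $\check x_i$ in (3) is continuous in the exposure, so it is identified at each support point. For $k\le D$, take distinct support points $s^0,\dots,s^k$ and put $c_q=1/\prod_{l\ne q}(s^q-s^l)$. These are the coefficients of a divided difference, so
$$
\sum_qc_qe^{\mathrm is^qy}=\frac{(\mathrm iy)^k}{k!}+O(|y|^{k+1}).
$$
Since $r$ is bounded, dominated convergence gives, for every $\xi\in\mathbb R^{mT}$,
$$
\lim_{t\to0}\frac{k!}{(\mathrm it)^k}\sum_qc_q\,\mathbb E\bigl[e^{\mathrm it\xi'\check x_i}\mid s_i=s^q\bigr]=\mathbb E[(\xi'r)^k].
$$
The functions $(\xi'r)^k$ span the homogeneous polynomials of degree $k$.

(b) Let $z^1,\dots,z^K$ be the paths of the instrument. For $l=1,\dots,K$, let $l\cdot\vartheta$ be the type obtained by multiplying $\pi$ by $l$, so that $r(l\cdot\vartheta)=l\,r(\vartheta)$. Define $f_0,\dots,f_{K-1}$ by interpolation:
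$$
f(l\cdot\vartheta)=\sum_{k=0}^{K-1}l^kf_k(\vartheta),\qquad l=1,\dots,K.
$$
Then $f=\sum_kf_k$. Fix $k$. It suffices to show that $f_k$ is a homogeneous polynomial of degree $k$ in $r$. Note that $f_k(\vartheta)=\sum_l\omega_lf(l\cdot\vartheta)$, where $\omega$ is the solution of $\sum_l\omega_ll^q=1\{q=k\}$ for $q=0,\dots,K-1$.

*Step 1 (interpolation).* For $y\in\mathbb R^K$, require the functions
$$
t\mapsto\sum_{l=1}^K\omega_l(y)e^{\mathrm ilt}\qquad\text{and}\qquad t\mapsto\frac{(\mathrm it)^k}{k!}
$$
to have equal divided differences at $(y_1,\dots,y_q)$ for $q=1,\dots,K$. This is a linear system in $\omega(y)\in\mathbb C^K$ whose coefficients are smooth in $y$, including where nodes coincide. At $y=0$ it is, after rescaling the rows, the nonsingular system that defines $\omega$. It therefore has a smooth solution near zero with $\omega(0)=\omega$. By Newton's interpolation formula,
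$$
\sum_l\omega_l(y)e^{\mathrm ily_q}=\frac{(\mathrm iy_q)^k}{k!},\qquad q=1,\dots,K.\tag{S1}
$$

*Step 2 (equivalent populations).* Take finitely many types $\vartheta_\nu$ and real numbers $c_\nu$ such that $\sum_\nu c_\nu P(r(\vartheta_\nu))=0$ for every homogeneous $P$ of degree $k$. Put $y^\nu_q(\xi)=\xi'M(z^q)r(\vartheta_\nu)$. Let $\kappa$ be a smooth function with $\kappa(0)=1$, supported in a ball so small that every $\omega(y^\nu(\xi))$ is defined near it. Let $\sigma_{\nu l}$ be the Schwartz function with
$$
\int e^{\mathrm i\xi'a}\sigma_{\nu l}(a)\,da=c_\nu\,\kappa(\xi)\,\omega_l(y^\nu(\xi)).
$$
By (S1), for each $q$ the function $x\mapsto\sum_{\nu,l}\sigma_{\nu l}\bigl(x-lM(z^q)r(\vartheta_\nu)\bigr)$ has Fourier transform
$$
\kappa(\xi)\sum_\nu c_\nu\frac{(\mathrm iy_q^\nu(\xi))^k}{k!}=0.
$$
Hence the function vanishes, and so does its real part.

Let $\sigma$ be the sum over $(\nu,l)$ of the signed measures that place the density $\operatorname{Re}\sigma_{\nu l}(a)$ on the type $l\cdot\vartheta_\nu$. The image of $\sigma$ under $(\vartheta,a)\mapsto a+M(z^q)r(\vartheta)$ is zero for every $q$. Its positive and negative parts thus have equal mass. Unless both vanish, they are equivalent populations after normalization. Since $\mathbb E[f]$ is identified,
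$$
0=\int f\,d\sigma=\sum_\nu c_\nu\sum_l\omega_lf(l\cdot\vartheta_\nu)=\sum_\nu c_\nu f_k(\vartheta_\nu).
$$

*Step 3 (linear algebra).* Let $\mathsf v(\vartheta)$ list the monomials of degree $k$ in $r(\vartheta)$. By Step 2, the map $\sum c_\nu\mathsf v(\vartheta_\nu)\mapsto\sum c_\nu f_k(\vartheta_\nu)$ is a well-defined linear functional. So $f_k$ is a linear combination of these monomials. ∎

**Lemma S1 (Ratios).** *If $h\ge1$ and $\tau_{j,h}(w)$ is identified, then $\mathbb E[w]$ and $\mathbb E[w\,e_j'\mathrm{IRF}_h]$ are identified.*

*Proof.* Write $y=e_j'\mathrm{IRF}_h$, and let $\mathbb E_0$ and $\mathbb E_1$ refer to equivalent populations. Mixing both with the same point mass at a type $\vartheta$ with $w(\vartheta)>0$ preserves equivalence. Hence
$$
\frac{\mathbb E_0[wy]+t\,y(\vartheta)}{\mathbb E_0[w]+t}=\frac{\mathbb E_1[wy]+t\,y(\vartheta)}{\mathbb E_1[w]+t}\qquad\text{for all }t>0.
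$$
Clearing denominators and comparing the coefficients of $t$ gives
$$
\mathbb E_0[wy]-\mathbb E_1[wy]=y(\vartheta)\bigl(\mathbb E_0[w]-\mathbb E_1[w]\bigr).
$$
The function $y$ is a nonconstant polynomial, so it takes at least two values on $\{w>0\}$. Both differences must therefore vanish. ∎

Call a real point $(\Phi,\gamma)$ *regular* if $F$ is stable, $\gamma_1>0$ and $Q$ has rank $d-1$.

**Lemma S2 (A hidden mode).** *Fix $j$ and a regular point. There is a family of points $(\Phi,\gamma)$, affine in $(\eta,\lambda)\in\mathbb R^2$ and equal to the given point at $(0,0)$, on which:*

*(i) the vector $r$ is affine in $\eta$, and in any polynomial in $r$ the coefficient of $\eta^k$ has degree at most $k(T-1)$ in $\lambda$;*

*(ii) $e_j'r_h=y_h+\eta\,\varphi_h(\lambda)$, where $y_h$ is a constant and $\varphi_h$ has degree exactly $h$;*

*(iii) $\Delta=\eta\,\chi(\lambda)+O(\eta^2)$, where $\chi$ is monic of degree $d-1$.*

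*Proof.* At the given point, $R_0,\dots,R_{d-2}$ are a basis of an $F$-invariant hyperplane $L$. Define $\ell$ by $\ell'x=\det(R_0,\dots,R_{d-2},x)$. The kernel of $\ell'$ is $L$, so $\ell'F=\lambda_0\ell'$ for some real $\lambda_0$. The columns of $G,FG,\dots,F^{p-1}G$ span $\mathbb R^d$, which forces $\ell'G\neq0$. Choose $v\in\mathbb R^m$ with $\ell'Gv=1$ and $v_j\ne0$, and set
$$
F_\lambda=F+\lambda\,Gv\ell',\qquad\gamma_\eta=\gamma+\eta v .
$$
Only the first block row of $F$ changes, so $F_\lambda$ is a companion matrix. Since $F_\lambda=F$ on $L$,
$$
F_\lambda^tG\gamma_\eta=R_t+\eta F_\lambda^tGv,\qquad F_\lambda^tGv=\lambda^tGv+\text{terms of lower degree in }\lambda .
$$
This proves (i) and (ii).

Let $\chi_0$ be the monic polynomial of degree $d-1$ with $\chi_0(F)G\gamma=0$. Column operations replace the last column of the perturbed controllability matrix by $\chi_0(F_\lambda)G\gamma_\eta=\eta\,\chi_0(F_\lambda)Gv$. Because $\ell'F_\lambda=(\lambda_0+\lambda)\ell'$,
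$$
\Delta=\eta\,\ell'\chi_0(F_\lambda)Gv+O(\eta^2)=\eta\,\chi_0(\lambda_0+\lambda)+O(\eta^2).\qquad∎
$$

**Lemma S3 (The determinant).** *The polynomial $\Delta$ in $(\Phi,\gamma)$ is irreducible. Every real polynomial that is not divisible by $\Delta$ is nonzero at some regular point.*

*Proof.* *Step 1 (a regular point exists).* Take $\gamma=e_1$ and let the first equation contain no lags. For $2\le k\le m-1$, let variable $k$ equal variable $k-1$ lagged $p$ periods. If $p\ge2$, let variable $m$ equal variable $m-1$ lagged $p-1$ periods. If $p=1$, let its equation contain no lags. Then $F$ is nilpotent, and the last nonzero $r_t$ occurs at $t=d-p-1$. So $R_{d-2}\ne0=R_{d-1}$, which implies that $R_0,\dots,R_{d-2}$ are independent. The point is regular.

*Step 2 (irreducibility).* Over $\mathbb C$, $\Delta=0$ if and only if a left eigenvector of $F$ annihilates $G\gamma$ (Hautus, 1969). For a companion matrix, this means that some $\zeta\in\mathbb C$ and some nonzero $y\in\mathbb C^m$ satisfy
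$$
y'\Bigl(\zeta^pI_m-\sum_{l=1}^p\zeta^{p-l}\Phi_l\Bigr)=0,\qquad y'\gamma=0 .
$$
For $y=e_m$, these equations set $\gamma_m=0$ and express the last row of $\Phi_p$ as a polynomial in $\zeta$ and the other entries. Their solutions $(\zeta,\Phi,\gamma)$ form a variety $X$ isomorphic to an affine space. The zero set of $\Delta$ is the image of the irreducible variety $GL_m(\mathbb C)\times X$ under
$$
(V,\zeta,\Phi,\gamma)\mapsto\bigl((V\Phi_lV^{-1})_{l},\,V\gamma\bigr).
$$
It is therefore irreducible, and $\Delta$ is a constant times a power of an irreducible polynomial. By Step 1 and Lemma S2(iii), there is a family on which $\Delta$ is divisible by $\eta$ but not by $\eta^2$. The power is thus one.

*Step 3 (real points).* In that family, take $\eta=0$ and a small $\lambda$ with $\chi(\lambda)\ne0$. This point is regular, and the gradient of $\Delta$ is nonzero there. Nearby, the real zeros of $\Delta$ form a smooth hypersurface of regular points. The common zeros of $\Delta$ and a polynomial that it does not divide have codimension at least two, so they cannot contain this hypersurface. ∎

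**Proof of Lemma 2.** (a) The determinant $\Delta$ is homogeneous of degree $d$ in $r$, so the case $h\le T-1$ is immediate. Write $\det(\zeta I-F)=\zeta^d-\beta_1\zeta^{d-1}-\dots-\beta_d$. I claim that if $q$ is a polynomial of degree at most $T-d$, then $\Delta\,q(\beta)$ is a linear combination, with constant coefficients, of the $d\times d$ minors of $(R_0,\dots,R_{T-1})$.

I prove the claim for an arbitrary matrix $F$ and vector $R_0$. By continuity, it suffices to treat distinct eigenvalues $\zeta_1,\dots,\zeta_d$. Write $R_0=\sum_kv_k$ with $Fv_k=\zeta_kv_k$, and put $V=(v_1,\dots,v_d)$. Then
$$
\det(R_{t_1},\dots,R_{t_d})=\det V\cdot\det(\zeta_k^{t_l})_{k,l}.
$$
Each $\beta_l$ is symmetric in the eigenvalues and has degree one in each. Thus $\det(\zeta_k^{l-1})_{k,l}\,q(\beta)$ is an alternating polynomial of degree at most $T-1$ in each eigenvalue. Every such polynomial is a linear combination of the determinants $\det(\zeta_k^{t_l})_{k,l}$ with $0\le t_1<\dots<t_d\le T-1$. Multiplying by $\det V$ proves the claim.

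Now let $T\le h\le H_n$. The Cayley-Hamilton theorem and induction on $h$ give
$$
R_h=\sum_{l=1}^dq_l(\beta)R_{T-l},\qquad \deg q_l\le h-T+1\le n(T-d).
$$
Each monomial of $q_l$ is a product of $n$ monomials of degree at most $T-d$. Assign one factor $\Delta$ to each and apply the claim. Then $\Delta^nR_h$ is homogeneous of degree $nd+1$ in $R_0,\dots,R_{T-1}$, which are linear in $r$.

(b) I approximate $F$ using a Chebyshev filter, a standard device in iterative regularization (Engl et al., 1996). The matrices $Q$ and $Q_1=(R_1,\dots,R_d)=FQ$ are linear in $r$. Let $A>0$ bound the operator norm of $Q$ on $\Theta_0$. For odd $k$, define the polynomials $\varrho$ and $q$ by
$$
\varrho(y)=\Bigl(\frac{\sin(k\arcsin y)}{ky}\Bigr)^{n+1}=1-y^2q(y^2).
$$
On $[0,1]$ they satisfy $|\varrho(y)|\le1$ and $y^{n+1}|\varrho(y)|\le k^{-(n+1)}$. Put
$$
\hat F=A^{-2}Q_1Q'\,q(A^{-2}QQ').
$$
Write the singular value decomposition as $Q=A\,O_1\operatorname{diag}(y_l)\,O_2'$, with $y_l\in[0,1]$. Then
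$$
\hat F-F=-F\,O_1\operatorname{diag}\bigl(\varrho(y_l)\bigr)O_1'.
$$
In particular $\|\hat F\|\le2\|F\|$. Since $|\Delta|\le A^dy_l$ for every $l$,
$$
|\Delta|^n\,\|(\hat F-F)Q\|\le C\max_ly_l^{n+1}|\varrho(y_l)|\le Ck^{-(n+1)} .
$$
By the Cayley-Hamilton theorem, $R_t=Qv_t$ for a vector $v_t$ that is polynomial in $\beta$ and hence bounded on $\Theta_0$. Telescoping gives
$$
\hat F^hR_0-R_h=\sum_{t=0}^{h-1}\hat F^{\,h-1-t}(\hat F-F)\,Qv_t .
$$
Therefore $P=\Delta^ne_j'G'\hat F^hR_0$ is within $Ck^{-(n+1)}$ of $f$ on $\Theta_0$. It is a polynomial in $r$ of degree at most $Ck$. The sum of absolute coefficients is submultiplicative, and it is at most $3^k$ for $\sin(k\arcsin y)$. It is thus at most $C^k$ for $P$. Choose $k$ proportional to $D$, and use $P=0$ for the finitely many $D$ that are too small.

(c) Take the family of Lemma S2 at a regular point. Let $\Theta_0$ be its part with $|\eta|,|\lambda|\le\delta$, where $\delta$ is small enough that $F$ stays stable and $\pi>0$. For $P\in\mathcal P_D$,
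$$
f-P=\Delta^n(e_j'r_h-y_h)+(y_h\Delta^n-P).
$$
The coefficient of $\eta^{n+1}$ in the first term is $\chi^n\varphi_h$, of degree $h+n(d-1)$. In the second term it has degree at most $(n+1)(T-1)$, which is smaller because $h>H_n$. The coefficient of $\eta^{n+1}$ in $f-P$ thus has a degree and a leading coefficient that do not depend on $P$ or $D$. By equivalence of norms on polynomials of that degree, its absolute value is at least $c$ at some $\lambda\in[-\delta,\delta]$.

Fix this $\lambda$. Then $f-P$ is a polynomial in $\eta$ of degree at most $D'=\max(D,nd+1)$. By V. A. Markov's inequality (Timan, 1963), the $k$-th coefficient of a polynomial of degree at most $D'$ is bounded in absolute value by $(D'/\delta)^k/k!$ times its supremum norm on $[-\delta,\delta]$. Taking $k=n+1$ completes the proof. ∎

**Proof of Theorem 1.** (a) By Lemmas S1 and 1(b), both $w$ and $f=w\,e_j'\mathrm{IRF}_h$ belong to $\mathcal P_{K-1}$. They are polynomials in $(\Phi,\gamma)$ of degree at most $K-1$ in $\gamma$, and
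$$
\pi f=w\,e_j'r_h.\tag{S2}
$$
Since $w$ is not the zero polynomial, it factors as $w=\Delta^nu$, with $n\ge0$ and $u$ not divisible by $\Delta$. By Lemma S3, there is a regular point at which $u\ne0$. On the family of Lemma S2 through this point,
$$
w=\eta^n\chi(\lambda)^nu_0(\lambda)+O(\eta^{n+1}),\tag{S3}
$$
where $u_0$ is a polynomial with $u_0(0)\neq0$.

*Step 1 (parity).* Fix a small $\lambda$ with $\chi(\lambda)u_0(\lambda)\ne0$. Small values of $\eta$ of either sign give types in $\Theta$. Since $w\ge0$ on $\Theta$, equation (S3) shows that $n$ is even.

*Step 2 (horizon).* By (S2) and Lemma S2(ii),
$$
\pi f-y_hw=\eta\,\varphi_h(\lambda)\,w.
$$
The left side is a polynomial in $r$, because $\pi=e_1'r_0$. Its coefficient of $\eta^{n+1}$ therefore has degree at most $(n+1)(T-1)$ in $\lambda$. On the right, that coefficient is $\varphi_h\chi^nu_0$, whose degree is at least $h+n(d-1)$. Hence
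$$
h\le T-1+n(T-d).
$$
As $h\ge T$, this forces $T>d$ and $n\ge(h-T+1)/(T-d)>0$.

*Step 3 (number of paths).* The variable $\pi=\gamma_1$ does not divide $e_j'r_h=\sum_k(G'F^hG)_{jk}\gamma_k$. Indeed, for $h\ge1$ the coefficient of $\gamma_2$ is positive when all entries of $\Phi$ are positive. By (S2), $\pi$ divides $w$. It does not divide $\Delta$, which is irreducible and of degree $d\ge2$ in $\gamma$. So $\pi\Delta^n$ divides $w$. Comparing degrees in $\gamma$ gives $nd+1\le K-1$. Since $n$ is even, $n\le n_K$.

Finally, the weight $\pi$ is not divisible by $\Delta$, so the dynamic $\mu$-LATE is not identified for $h\geq T$.

(b) For $h\le T-1$, both $\pi$ and $e_j'r_h$ belong to $\mathcal P_1$, and Lemma 1(a) applies. For $T>d$ and even $n\le n_K$, the function $\pi\Delta^n$ is a weight, and
$$
\tau_{j,h}(\pi\Delta^n)=\frac{\mathbb E[\Delta^ne_j'r_h]}{\mathbb E[\Delta^ne_1'r_0]}.
$$
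For $h\le H_n$, Lemma 2(a) places both integrands in $\mathcal P_{nd+1}\subset\mathcal P_{K-1}$. Lemma 1(a) identifies their means. ∎

**Proof of Theorem 2.** (a) By Lemma 1(a), two equivalent populations have the same moments of $r$. Since $r$ is bounded, they have the same distribution of $r$. Apply Lemma 2(b) with $n=0$ to a bounded set that contains the types of both. On that set, every $r_h$ is a uniform limit of polynomials in $r$. The joint distributions of $(r_h)_{h\ge0}$ therefore agree. The remaining claims follow from $\pi=e_1'r_0$ and $\mathrm{IRF}_h=r_h/\pi$ when $\pi>0$.

(b) Suppose $\tau_{j,h}(w)$ is identified for some $h\ge T$. Point masses at two types with the same $r$ and with $a=0$ are equivalent. If their values of $e_j'\mathrm{IRF}_h$ differ, Lemma S1 implies that $w$ vanishes at both. I show that almost every type belongs to such a pair, which contradicts Definition 1.

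Take a type with $\pi>0$ and $\Delta\ne0$, and let $k=\min(h,d)\ge T$. Define $\ell$ by $\ell'R_t=1\{t=k-1\}$ for $t=0,\dots,d-1$. Replacing $F$ by $F+\lambda Ge_j\ell'$ leaves $R_0,\dots,R_{k-1}$ unchanged, and hence leaves $r$ unchanged. It preserves stability for small $\lambda$. The derivative of $e_j'r_h$ at $\lambda=0$ is
$$
\sum_{t=0}^{h-1}(G'F^{h-1-t}G)_{jj}\;\ell'R_t .
$$
If $h\le d$, this equals one. If $h>d$, put $\Psi(z)=I_m-\sum_l\Phi_lz^l$. Then $\sum_tG'F^tG\,z^t=\Psi(z)^{-1}$, and the Cayley-Hamilton theorem gives $\sum_t\ell'R_t\,z^t=z^{d-1}/\det\Psi(z)$. The derivative is thus the coefficient of $z^{h-d}$ in
$$
\frac{(\Psi(z)^{-1})_{jj}}{\det\Psi(z)}.
$$
This coefficient is a polynomial in $\Phi$, and it is positive when $\Psi(z)=(1-z/2)I_m$. It is therefore nonzero almost everywhere. ∎

**Proof of Proposition 1.** Let $P$ be homogeneous of degree $k$, with $\mathbb E\|a\|^k<\infty$. Expanding (3) and using Assumption 2 gives
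$$
\mathbb E[P(\check x_i)\mid s_i]=s_i^k\,\mathbb E[P(r)]+\text{a polynomial in }s_i\text{ of degree less than }k.\tag{S4}
$$
Consequently
$$
\mathbb E[\tilde s_iU_i]=\mathbb E[\tilde s_i^2]\,\mathbb E[\Delta^ne_j'r_h],\qquad \mathbb E[\tilde s_iV_i]=\mathbb E[\tilde s_i^2]\,\mathbb E[\pi\Delta^n].
$$
The support condition gives $\mathbb E[\tilde s_i^2]>0$. Hence $\tau$ is the population two-stage least squares coefficient, and $\mathbb E[\tilde s_i\tilde u_i]=0$.

The types are bounded, so $\tau$ is bounded and $\tilde u_i$ has bounded fourth moments along the sequence. Moreover,
$$
\sum_i\hat s_i\hat u_i(\tau)=\sum_i\tilde s_i\tilde u_i-\Bigl(\sum_i\tilde s_iS_i'\Bigr)\Bigl(\sum_iS_iS_i'\Bigr)^{-1}\Bigl(\sum_iS_i\tilde u_i\Bigr),
$$
and the last term is $O_p(1)$. The estimated projection coefficients have errors of order $O_p(N^{-1/2})$, so
$$
N^{-1}\sum_i\hat s_i^2\hat u_i(\tau)^2=\mathbb E[\tilde s_i^2\tilde u_i^2]+o_p(1).
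$$
Lyapunov's central limit theorem now gives $\mathrm{AR}(\tau)\to\chi_1^2$ in distribution. In a fixed population, the estimation error is $\sum_i\hat s_i\hat u_i(\tau)/\sum_i\hat s_iV_i=O_p(N^{-1/2})$. ∎

**Proof of Theorem 3.** Write $f=\Delta^ne_j'r_h$ and $w=\pi\Delta^n$, so that $\tau=\mathbb E[f]/\mathbb E[w]$.

*Step 1 (polynomial means).* Let $L_k$ be the Legendre polynomial on $[0,1]$ with $L_k(1)=1$, and put $\psi_k=(2k+1)\binom{2k}{k}L_k$. Then $\int_0^1s^l\psi_k(s)\,ds=1\{l=k\}$ for $l\le k$, and $|\psi_k|\le12^k$.

Let $P=\sum_{k\le D}P_k$, with $P_k$ homogeneous of degree $k$, have absolute coefficients summing to at most $C^D$. By (S4),
$$
\hat P=\frac1N\sum_i\sum_{k\le D}P_k(\check x_i)\,\psi_k(s_i)
$$
is unbiased for $\mathbb E[P(r)]$. On $\mathcal M_B$, the exponential moment bound gives $\mathbb E(1+\|\check x_i\|)^{2D}\le(CD)^{2D}$. Hence $\operatorname{var}(\hat P)\le(CD)^{2D}/N$.

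*Step 2 (upper bounds).* Step 1 with $D=nd+1$ gives an estimator $\hat w$ of $\mathbb E[w]$ with mean absolute error $O(N^{-1/2})$. If $h\le H_n$, Lemma 2(a) gives an estimator $\hat f$ of $\mathbb E[f]$ with the same rate.

If $h>H_n$, let $\hat f=\hat P$ for the polynomial of Lemma 2(b) with $D=\lfloor\log N/(4\log\log N)\rfloor$. Its bias is $O(D^{-(n+1)})$ and its standard deviation is at most $N^{-1/4+o(1)}$. In both cases, $\hat\tau=\hat f/\max(\hat w,1/B)$ satisfies
$$
|\hat\tau-\tau|\le B\,\bigl(|\hat f-\mathbb E[f]|+|\tau|\,|\hat w-\mathbb E[w]|\bigr).
$$
Since $\tau$ is bounded on $\mathcal M_B$, both upper bounds follow.

*Step 3 (parametric lower bound).* I use Le Cam's two-point bound: if two populations have targets at distance $\delta$, and the distributions of their samples have total variation distance at most $1/2$, the minimax risk is at least $\delta/4$. From now on, $a$ is standard normal and independent of the type.

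Choose $\vartheta^*\in\Theta$ at which $w>0$ and the gradient of $e_j'\mathrm{IRF}_h$ is nonzero. Compare the point mass at $\vartheta^*$ with a point mass at distance $cN^{-1/2}$ along that gradient. For small $c$, Pinsker's inequality bounds the total variation distance of the samples by $1/2$. The targets differ by an amount of order $N^{-1/2}$.

*Step 4 (logarithmic lower bound).* Let $h>H_n$, take $\Theta_0$ from Lemma 2(c), and set $D=\lceil3\log N/\log\log N\rceil$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma$ on $\Theta_0$ with $|\sigma|(\Theta_0)=1$ that annihilates $\mathcal P_D$ and satisfies
$$
\int f\,d\sigma\ge cD^{-(n+1)}.
$$
Its positive and negative parts each have mass $1/2$, because $\mathcal P_D$ contains the constants. Add mass $1/2$ at $\vartheta^*$ to each. The two resulting populations belong to $\mathcal M_B$ for all large $B$, uniformly in $N$. Once $D\ge nd+1$, they have the same $\mathbb E[w]$, so their targets differ by at least $cD^{-(n+1)}$.

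Fix an exposure $s$ and put $y(\vartheta)=sM(g)r(\vartheta)$. There is a constant $A$ with $\|y\|\le A$ on $\Theta_0$ for all $s\in[0,1]$. Let $\phi_\pm$ be the two conditional densities of $x_i$, and let $\phi$ be the standard normal density. The Cauchy-Schwarz inequality and the Gaussian moment generating function give
$$
\Bigl(\int|\phi_+-\phi_-|\Bigr)^2\le\int\frac{(\phi_+-\phi_-)^2}{\phi}=\iint e^{y(\vartheta)'y(\tilde\vartheta)}\,d\sigma(\vartheta)\,d\sigma(\tilde\vartheta)\le\sum_{k>D}\frac{A^{2k}}{k!}=N^{-3+o(1)} .
$$
The terms of the exponential series with $k\le D$ vanish because $\sigma$ annihilates $\mathcal P_D$. The total variation distance between the two samples is therefore at most $N^{-1/2+o(1)}$. The two-point bound gives a risk of at least $cD^{-(n+1)}$, which is the stated rate. ∎
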